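# A Tight Worst-Case Lower Bound for Polynomially Many ANOVA Tests under Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Campbell, Bray, Ritz and Groce release the sums of squares of a one-way ANOVA with error $O(1/\epsilon)$, for responses in $[0,1]$ and private group membership. Splitting the privacy budget then gives error $O(m/\epsilon)$ for $m$ tests. For counting queries, splitting the budget is very wasteful. We show that for ANOVA it is optimal in the worst case. Suppose each of $n$ rows has $d$ binary attributes, $\epsilon\le1$, and $m\le d^C$ for any constant $C$, with $d,m,n$ large. We construct $m$ groupings, each defined by parities of attributes, on which every $\epsilon$-differentially private algorithm has worst-case error $\Omega_C(\min\{n,m/\epsilon\})$. The construction also separates pure from approximate privacy superpolynomially. For $n$ tests and $\epsilon=1$, pure privacy can force error $n/\sqrt d$ when $n$ is as large as $d^{\Omega(\log\log d)}$, while approximate privacy attains that error once $n$ is of order $d^2\log^3d$. When $n\le2^{d/2}$, the tight bound extends to every non-additive statistic that is a sum over groups and has bounded increments. The hard databases have many small groups and are built from multiplicity codes.

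**Keywords:** differential privacy, ANOVA, lower bounds, composition, locally decodable codes

## I. Introduction

A sensitive database is rarely analyzed only once. Differential privacy [1] accommodates repeated analysis by letting the curator divide a budget $\epsilon$ among $m$ queries, which multiplies the noise by $m$. For counting queries one can do far better. Blum, Ligett and Roth [2] answer any $m$ of them, on $n$ rows of $d$ bits, with error $O(n^{2/3}(d\log m/\epsilon)^{1/3})$, and Fitzsimons [3] recently improved this to a square-root rate. A database of size polynomial in $d$ therefore supports exponentially many counts.

It is natural to hope for the same with hypothesis tests. Campbell et al. [4] gave the first private analysis of variance (ANOVA). Their key fact is that the sums of squares have constant sensitivity, however many groups there are and even if a row can change groups. They rely on composition to combine their test with other analyses. Later work [5], [6], [7] increased the power of a single test. We ask how much can be gained when one response is tested against many groupings of the rows.

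Our first result is that, for polynomially many tests, only a constant factor can be gained in the worst case. For $m\le d^C$, $\epsilon\le1$ and large $d,m,n$, there are $m$ groupings on which every $\epsilon$-differentially private algorithm has error $\Omega_C(\min\{n,m/\epsilon\})$. The algorithm of [4], run with budget $\epsilon/m$, matches this. A variant of the bound applies to algorithms that report only which tests are significant.

Our second result is that no bound polynomial in $d$, $\log m$ and the inverse relative error can replace the one in [2] for ANOVA. For $m=n$ and $\epsilon=1$, the error can remain at least $n/\sqrt d$ until $n=d^{\Omega(\log\log d)}$. Both pure privacy and private group membership are needed for this. Dropping either one restores a polynomial bound, which we verify using known techniques.

Finally, we prove a dichotomy for statistics that are sums over groups and have bounded increments. Either the statistic ignores the grouping, or it obeys the same tight lower bound (for $n\le2^{d/2}$).

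The closest earlier result is due to De [8], who proved that some $m$ queries of sensitivity one require error $\Omega(\min\{2^d,m\}/\epsilon)$ on large databases. That bound allows shorter rows than ours. Its queries, which De calls contrived, are random signed sums of bumps placed around exponentially many chosen databases. Ours are ordinary sums of squares, each specified by a binary matrix. For counting queries, the gaps between pure and approximate privacy [9], [10] are necessarily polynomial, by [2]. To our knowledge, ours is the first separation that is superpolynomial in the row length for the release of a standard statistic. Cormode, Dickens and Woodruff [11] prove space lower bounds for multiplicative approximation of grouped counts, but do not address privacy.

The proof is a packing argument [9]. The difficulty is to store more bits in the answers than the database has rows, when each row is very short. We use a multiplicity code [12], with the derivative-based decoding of Woodruff and Yekhanin [13]; related protocols go back to [14]. The code expresses each stored bit as the parity of $t$ bits held by different rows. We then arrange for a sum of squares to detect that parity. Gadgets that detect parities are used in streaming lower bounds [15], [16], and ours is in that spirit.

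All our lower bounds concern worst-case databases with many small groups. We make no claim about Gaussian samples or about groupings with few levels.

## II. Background

We write $\log$ for the base-two logarithm.

### A. Differential Privacy

Two databases with $n$ rows are *neighbors* if they differ in one row. The *sensitivity* of a real function is the most it can change between neighbors.

**Definition 1.** An algorithm $M$ is $(\epsilon,\delta)$-differentially private if
$$\Pr[M(D)\in S]\le e^\epsilon\Pr[M(D')\in S]+\delta$$
for all neighbors $D,D'$ and events $S$. The case $\delta=0$ is called *pure*, and we then say that $M$ is $\epsilon$-private. The case $\delta>0$ is called *approximate*.

We use post-processing, basic composition and the Laplace mechanism freely. We also need two further standard tools [17].

**Theorem 1 (Exponential mechanism [18], advanced composition [19]).**

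(a) Let each option in a finite set $O$ have a score of sensitivity at most $\Delta$. There is an $\epsilon$-private algorithm that selects an option whose score falls short of the maximum by $\tau$ or more with probability at most $|O|e^{-\epsilon\tau/(2\Delta)}$. The expected shortfall is at most $2\Delta(\ln|O|+1)/\epsilon$.

(b) Let $\epsilon\le1$ and $\delta\le1/2$. An adaptive sequence of $T$ algorithms, each $\epsilon/\sqrt{8T\ln(1/\delta)}$-private, is $(\epsilon,\delta)$-differentially private.

The packing argument will be used in the following form.

**Theorem 2 (Packing).** Let $D_z$, $z\in\{0,1\}^m$, be databases of equal size, any two of which differ in at most $N$ rows. Let $M$ be $\epsilon$-private with output in $\{0,1\}^m$. For uniformly random $z$, the expected number of coordinates in which $M(D_z)$ agrees with $z$ is at most $m/2+\sqrt{\epsilon Nm/2}$.

*Proof.* Let $X$ be the number of agreements minus $m/2$. Each output is at most $e^{\epsilon N}$ times as likely on $D_z$ as on the fixed database $D_0$. The output on $D_0$ is independent of $z$, so its number of agreements is binomial. Hence $\mathbb E e^{\tau X}\le e^{\epsilon N+\tau^2m/8}$ for all $\tau>0$. Jensen's inequality gives $\mathbb EX\le\epsilon N/\tau+\tau m/8$. Take $\tau=\sqrt{8\epsilon N/m}$. ∎

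### B. ANOVA Testing

A row is a pair $(a,y)$, with attributes $a\in\mathbb F_2^d$ and a response $y\in[0,1]$. Both are private.

**Definition 2.** A *grouping* is a function $h$ on $\mathbb F_2^d$. It places rows with equal *labels* $h(a)$ in the same group. It is a *parity grouping* if it is $\mathbb F_2$-linear.

Parity groupings are the classical way to divide a two-level factorial design into blocks.

Let group $g$ have size $n_g$ and mean $\bar y_g$, and let $\bar y$ be the grand mean. Summing over nonempty groups, put
$$\mathrm{SSA}_h=\sum_g n_g(\bar y_g-\bar y)^2,\qquad \mathrm{SSE}_h=\sum_g\sum_{i\in g}(y_i-\bar y_g)^2 .$$
Their sum is $\mathrm{SST}=\sum_i(y_i-\bar y)^2\le n/4$, which does not depend on $h$. With $k$ groups, the test statistic is
$$F=\frac{\mathrm{SSA}_h/(k-1)}{\mathrm{SSE}_h/(n-k)}.$$
Its *$p$-value* is the probability that an $F_{k-1,n-k}$ variable exceeds it.

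Two facts will be useful. First, $\mathrm{SSE}_h$ is the minimum of $\sum_i(y_i-\mu(h(a_i)))^2$ over $[0,1]$-valued functions $\mu$, so it has sensitivity at most 1. The same holds for SST, so $\mathrm{SSA}_h$ has sensitivity at most 2. Second, $\mathrm{SSA}_h=\|\Pi y\|^2$, where $y$ is the response vector and $\Pi$ is an orthogonal projection determined by $h$ and the attributes.

**Definition 3.** Fix $n$ and groupings $h_1,\dots,h_m$. The *error* of an algorithm $M$ with output in $\mathbb R^m$ is
$$\sup_D\ \max_j\ \mathbb E\,\bigl|M_j(D)-\mathrm{SSA}_{h_j}(D)\bigr|,$$
where $D$ ranges over databases with $n$ rows. Error for other statistics is defined in the same way.

Run the algorithm of [4] on each grouping with budget $\epsilon/m$, and clip the answers to $[0,n/4]$. This is $\epsilon$-private and has error at most
$$\min\{n/4,\ 28m/\epsilon\}.\tag{1}$$

## III. Our Construction

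Let $t\ge4$ be a power of two, let $q=2t$, and let $r,L\ge1$ be integers. Fix distinct nonzero elements $\lambda_1,\dots,\lambda_t$ of $\mathbb F_q$. We begin with the code, which is a version of [12], [13].

**Theorem 3.** For every $f:\mathbb F_q^r\to\mathbb F_q$ there are polynomials $Q_{i,x}\in\mathbb F_q[V_1,\dots,V_r]$ of total degree less than $2r$, indexed by $i\in[t]$ and $x\in\mathbb F_q^r$, such that
$$\sum_{i=1}^tQ_{i,\,v+\lambda_iw}(v)=f(v)\qquad\text{for all }v,w\in\mathbb F_q^r.$$

*Proof.* Let $P$ be a polynomial of degree at most $r(q-1)<2rt$ that agrees with $f$. Let $P_{x,e}(Y)$ be the homogeneous part of degree $e$ of $P(x+Y)$.

A univariate polynomial $g(T)$ of degree less than $2rt$ is determined linearly by its residues modulo $(T-\lambda_i)^{2r}$, $i\in[t]$. So there are constants $c_{i,e}$, independent of $g$, with
$$g(0)=\sum_{i=1}^t\sum_{e<2r}c_{i,e}\,[U^e]\,g(\lambda_i+U),$$
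where $[U^e]$ extracts the coefficient of $U^e$.

Apply this to $g(T)=P(v+Tw)$, for which $g(0)=f(v)$. For $x=v+\lambda_iw$ we have $g(\lambda_i+U)=P(x+Uw)$, whose $U^e$ coefficient is $P_{x,e}(w)$. Since $w=(x-v)/\lambda_i$, we may take
$$Q_{i,x}(V)=\sum_{e<2r}c_{i,e}\,P_{x,e}\bigl((x-V)/\lambda_i\bigr).\qquad∎$$

Each $Q_{i,x}$ has at most $\binom{3r-1}{r}\le8^r$ coefficients. This number does not grow with $q$, while the code stores $q^r$ values.

We now turn the code into attributes and groupings. Let $m_0=Lq^r$, and index the bits of $z\in\{0,1\}^{m_0}$ by pairs $j=(\ell,v)\in[L]\times\mathbb F_q^r$. Let $Q^\ell_{i,x}$ be the polynomials that Theorem 3 gives for the function $v\mapsto z_{(\ell,v)}$. For a bit $\beta$, define
$$\sigma_z(i,x,\beta)=\bigl(x/\lambda_i,\ 1/\lambda_i,\ Q^1_{i,x}+\beta,\ \dots,\ Q^L_{i,x}+\beta\bigr).$$
We list the polynomials by their coefficients and write field elements in a fixed basis over $\mathbb F_2$. This takes at most $d_1=(r+1+L8^r)\log q$ bits.

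Fix an $\mathbb F_2$-linear map $\pi:\mathbb F_q\to\mathbb F_2$ with $\pi(1)=1$. For $j=(\ell,v)$ and any string $\sigma=(x',s,Q^1,\dots,Q^L)$ of this format, put
$$W_j(\sigma)=x'-sv,\qquad A_j(\sigma)=\pi(Q^\ell(v)).$$
Both maps are $\mathbb F_2$-linear and do not depend on $z$. They have three properties.

- **(P1)** $W_j(\sigma_z(i,x,\beta))=w$ if and only if $x=v+\lambda_iw$.
- **(P2)** $A_j(\sigma_z(i,x,\beta))=A_j(\sigma_z(i,x,0))+\beta$.
- **(P3)** Fix $j$ and $w$. For $\rho\in\mathbb F_2^t$, put $b_i=A_j(\sigma_z(i,v+\lambda_iw,\rho_i))$. As $\rho$ runs over the vectors of even weight, $b$ runs exactly once over the vectors with $b_1+\dots+b_t=z_j$.

The first two are immediate. For the third, Theorem 3 gives $\sum_ib_i=\pi(z_j)=z_j$ when $\rho=0$, and by (P2) a general $\rho$ translates $b$ by $\rho$.

> **Construction 1.** The database $D_z$.
>
> A *tag* is a pair $\kappa=(\rho,\eta)$, where $\rho\in\mathbb F_2^t$ has even weight and $\eta=(\eta_3,\dots,\eta_t)\in\{0,1\}^{t-2}$. It is stored in $2t-3$ bits by omitting $\rho_t$.
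>
> For every tag $\kappa$ and every $x\in\mathbb F_q^r$, include the following rows.
>
> 1. For $i\in\{1,2\}$ and $y\in\{0,1\}$, a row with attributes $(\kappa,\sigma_z(i,x,\rho_i+y))$ and response $y$.
> 2. For $3\le i\le t$, a row with attributes $(\kappa,\sigma_z(i,x,\rho_i))$ and response $\eta_i$.
>
> The groupings are $h_j(\kappa,\sigma)=(\kappa,W_j(\sigma),A_j(\sigma))$.

These are parity groupings that do not depend on $z$. The numbers of rows, labels and attributes are
$$n_0=2^{2t-3}(t+2)q^r,\qquad k=2^{2t-2}q^r=\frac{2n_0}{t+2},\qquad d_0=2t-3+d_1.$$
Exactly half of the responses equal 1, so $\bar y=1/2$ and $\mathrm{SST}=n_0/4$.

**Theorem 4.** Let $\theta=2^{3-t}/(t(t-1))$. For every $z$ and $j$, each of the $k$ groups of $h_j$ contains between 2 and $t$ rows of $D_z$, and
$$\mathrm{SSA}_{h_j}(D_z)=\frac k4\bigl(1+(-1)^{z_j}\theta\bigr).$$

*Proof.* Consider the group with label $(\kappa,w,c)$, and let $b$ be as in (P3). By (P1), only rows with tag $\kappa$ and $x=v+\lambda_iw$ can belong to it. By (P2), it contains exactly one row for each $i\in\{1,2\}$, the one with response $b_i+c$ modulo 2. It contains the row for $i\ge3$ exactly when $b_i=c$. Its size is therefore $2+\nu$, where
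$$\nu=\#\{i\ge3:b_i=c\}.$$

Let $S$ be the sum of the signs $2y-1$ over the group. The group contributes $S^2/(4(2+\nu))$ to SSA. We fix $w$ and $c$ and average this contribution over $\kappa$.

First average over $\eta$, which does not affect $b$. All cross terms of $S^2$ involving an index $i\ge3$ vanish. The average of $S^2$ is thus $2+\nu+2(-1)^{b_1+b_2}$, and the average contribution is
$$\frac14+\frac{(-1)^{b_1+b_2}}{2(2+\nu)}.$$

Next average over $\rho$. By (P3), the bits $b_3,\dots,b_t$ are independent and uniform, so $\nu$ is binomial with parameters $t-2$ and $1/2$. Since $t-2$ is even, $\nu\equiv b_3+\dots+b_t\pmod 2$ for either value of $c$. Hence $(-1)^{b_1+b_2}=(-1)^{z_j+\nu}$. Finally,
$$\mathbb E\,\frac{(-1)^\nu}{2+\nu}=\int_0^1\xi\;\mathbb E(-\xi)^\nu\,d\xi=\int_0^1\xi\Bigl(\frac{1-\xi}2\Bigr)^{t-2}d\xi=\frac{2^{2-t}}{t(t-1)}=\frac\theta2 .$$
The average contribution of a group is $\frac14(1+(-1)^{z_j}\theta)$, and there are $k$ groups. ∎

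The numerator $S^2$ involves only pairs of rows. It is the division by the private group size that lets SSA detect a parity of all $t$ bits.

### A. The $p$-values

The two values in Theorem 4 lie on opposite sides of the null distribution.

**Theorem 5.** Let $p_0=4e^{-(k-1)\theta^2/512}$. The $p$-value of $h_j$ on $D_z$ is at most $p_0$ if $z_j=0$, and at least $1-p_0$ if $z_j=1$.

*Proof.* With $s=(-1)^{z_j}$, Theorem 4 gives
$$F=\frac k{k-1}\,(1+s\theta)\,\frac{n_0-k}{n_0-k-sk\theta}.$$
Here $n_0\ge3k$ and $k\ge2/\theta$. If $s=1$, then $F\ge1+\theta$. If $s=-1$, then $F\le(1-\theta)/(1-\theta/2)\le1-\theta/2$.

Now use the standard bound $\Pr[|\chi^2_u/u-1|\ge\xi]\le2e^{-u\xi^2/8}$, valid for $0<\xi<1$. Take $\xi=\theta/8$ and $u\in\{k-1,n_0-k\}$. It shows that an $F_{k-1,n_0-k}$ variable lies strictly between $1-\theta/2$ and $1+\theta$ with probability at least $1-p_0$. ∎

## IV. Results

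### A. Lower Bounds for ANOVA

**Theorem 6.** Let $t\ge4$ be a power of two, let $0<\epsilon\le1$, and suppose that
$$32^t\le\min\{m,n\}\le\bigl(d/32^t\bigr)^{(\log t)/3}.$$
Then there are $m$ parity groupings of $\mathbb F_2^d$ for which every $\epsilon$-private algorithm on $n$ rows has error at least
$$32^{-t}\min\{n,\ m/\epsilon\}.$$
The same holds with SSE in place of SSA.

*Proof.* Take $L=4^t(t+2)$, so that $m_0=8n_0$. Let $r$ be the largest integer with $m_0\le\min\{m,n\}$. Since $Lq\le32^t$, we have $r\ge1$. By maximality, $n_0>\min\{m,n\}/(8q)$.

The construction fits in $d$ attributes with one to spare. Indeed, $q^r\le\min\{m,n\}$ gives $8^r\le\min\{m,n\}^{3/\log t}\le d/32^t$, and so
$$d_0+1\le2L8^r\log q\le32^t8^r\le d.$$
We set unused attributes to zero, and complete the list of $m_0$ groupings to $m$ arbitrarily.

Let $R=\lfloor\min\{n/n_0,1/\epsilon\}\rfloor\ge1$ and $N=Rn_0$. Then
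$$\epsilon N\le\frac{m_0}8,\qquad N\ge\frac12\min\{n,\ n_0/\epsilon\}\ge\frac{\min\{n,\ m/\epsilon\}}{16q}.\tag{2}$$

Repeat every row of $D_z$ exactly $R$ times. Then add $n-N$ identical padding rows, independent of $z$, with response $1/2$. Mark the padding rows with the spare attribute, and append that attribute to every label. They form a group of their own, whose mean is the grand mean, so they contribute nothing to any sum of squares. By Theorem 4, the new database has
$$\mathrm{SSA}_{h_j}=\frac{Rk}4+(-1)^{z_j}\gamma N,\qquad\text{where }\gamma=\frac\theta{2(t+2)}.$$

Given an $\epsilon$-private $M$, guess $z_j=0$ if $M_j\ge Rk/4$, and guess $z_j=1$ otherwise. Any two of our databases differ in at most $N$ rows. By Theorem 2 and (2), for uniform $z$ the expected number of wrong guesses is at least $m_0/4$. A wrong guess means that $M_j$ is off by at least $\gamma N$. The error of $M$ is therefore at least
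$$\frac{\gamma N}4\ge\frac{2^{-t}\min\{n,m/\epsilon\}}{32\,t^2(t-1)(t+2)}\ge32^{-t}\min\{n,m/\epsilon\}.$$
The claim for SSE follows because $\mathrm{SSE}_{h_j}=N/4-\mathrm{SSA}_{h_j}$ on all these databases. ∎

Holding $t$ fixed gives the tight bound.

**Theorem 7.** For every $C\ge1$ there are $c>0$ and $n_*$ with the following property. If $d,m,n\ge n_*$, $m\le d^C$ and $0<\epsilon\le1$, then there are $m$ parity groupings of $\mathbb F_2^d$ for which every $\epsilon$-private algorithm on $n$ rows has error at least $c\min\{n,m/\epsilon\}$. Thus (1) is optimal up to a factor depending only on $C$.

*Proof.* Choose a power of two $t$ with $\log t\ge6C$, and let $n_*=32^{2t}$. Then $(d/32^t)^{(\log t)/3}\ge d^C\ge m$, so Theorem 6 applies with $c=32^{-t}$. ∎

Letting $t$ grow gives a superpolynomial bound.

**Theorem 8.** Let $d$ be sufficiently large, and let $\sqrt d\le n\le d^{(\log\log d)/7}$. There are $n$ parity groupings of $\mathbb F_2^d$ for which every $1$-private algorithm on $n$ rows has error at least $n/\sqrt d$.

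*Proof.* Let $t$ be the largest power of two with $32^t\le\sqrt d$. Then $t>(\log d)/20$. For large $d$,
$$(d/32^t)^{(\log t)/3}\ge d^{(\log t)/6}\ge d^{(\log\log d)/7}.$$
Apply Theorem 6 with $m=n$ and $\epsilon=1$. ∎

A practitioner may want only the *verdict* of each test, that is, whether $p<0.05$. This can be hard even when no verdict is close.

**Theorem 9.** For every $C\ge1$ there is $c>0$ such that, for all large $d$, there are an integer $n\ge d^C$, a list of $5000n$ parity groupings of $\mathbb F_2^d$, and a distribution on $n$-row databases with the following properties.

1. On every database in its support, every $p$-value is at most $e^{-cn}$ or at least $1-e^{-cn}$.
2. Every $1$-private algorithm reports, in expectation, at most $51\%$ of the verdicts correctly.

*Proof.* Choose $t$ as in Theorem 7, and take $L=5000\cdot2^{2t-3}(t+2)$, so that $m_0=5000n_0$. Let $r$ be least with $q^r\ge d^C$, and put $n=n_0$. Then $8^r\le8\sqrt d$, so $d_0\le d$ for large $d$.

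Use $D_z$ with $z$ uniform. Since $k=2n/(t+2)$, the first claim follows from Theorem 5. For large $n$, test $j$ rejects exactly when $z_j=0$. Theorem 2 then bounds the expected fraction of correct verdicts by $\frac12+\sqrt{n/(2m_0)}=0.51$. ∎

### B. Other Grouped Statistics

One might try to avoid these bounds by changing the statistic, as [5] does for a single test. We show that a wide class of replacements fares no better.

Let $\varphi$ be a real function on finite multisets of responses, and write $\Delta_y\varphi(G)=\varphi(G+y)-\varphi(G)$. We say that $\varphi$ has *bounded increments* if $\varphi(\emptyset)=0$ and $|\Delta_y\varphi(G)|\le1$ for all $G$ and $y$. Let $\Phi_h(D)$ be the sum of $\varphi$ over the groups of $h$. It has sensitivity at most 2 and absolute value at most $n$, so splitting the budget again gives error $O(\min\{n,m/\epsilon\})$.

Call $\varphi$ *additive* if $\varphi(G)=\sum_{y\in G}\varphi(\{y\})$ for all $G$. In that case $\Phi_h$ does not depend on $h$, and one noisy answer serves for all groupings. Non-additive examples include SSE, the number of nonempty groups, the number of rows alone in their group, and (after scaling) the absolute-deviation statistic $SE$ of [5].

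**Theorem 10.** Let $\varphi$ have bounded increments and be non-additive. Then the lower bound of Theorem 7 holds for $\Phi_h$, provided also that $n\le2^{d/2}$. The constants $c$ and $n_*$ depend on $C$ and $\varphi$.

*Proof.* We first show that $\varphi$ has nonzero differences of every order. Suppose not, and let $s$ be least such that all differences of order $s$ vanish identically. If $s\le2$, each $\Delta_y\varphi$ is constant, so $\varphi$ is additive. If $s\ge3$, some $\Delta_{y_1}\cdots\Delta_{y_{s-1}}\varphi$ is a nonzero constant. Then $\Delta_{y_2}\cdots\Delta_{y_{s-1}}\varphi$ is unbounded as copies of $y_1$ are added. But it is a difference of order at least one, so it is bounded. Both cases are contradictions.

Choose $t$ as in Theorem 7, and choose $G,y_1,\dots,y_t$ with
$$\Gamma=\Delta_{y_1}\cdots\Delta_{y_t}\varphi(G)\ne0.$$
The attributes now consist of an even-weight $\rho\in\mathbb F_2^t$ and $t$ blocks $\sigma_1,\dots,\sigma_t$, each in the format of Section III. For each $\rho$ and $x\in\mathbb F_q^r$ we include the following rows, with unmentioned blocks set to zero.

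1. For each $i\in[t]$, a row with $\sigma_i=\sigma_z(i,x,\rho_i)$ and response $y_i$.
2. For each $y\in G$, a row with $\sigma_1=(x,0,\dots,0)$ and response $y$.

There are $n_0=2^{t-1}(t+|G|)q^r$ rows. Use the parity groupings
$$h_j=\Bigl(\rho,\ \sum_iW_j(\sigma_i),\ \bigl(A_j(\sigma_1),\dots,A_j(\sigma_t)\bigr)\Bigr).$$

Fix $\rho$ and $w$, and let $b$ be as in (P3). The group $(\rho,w,0)$ has responses $G+\{y_i:b_i=0\}$. Each $y_i$ with $b_i=1$ lies in a group by itself. Together these groups contribute
$$g(b)=\varphi\bigl(G+\{y_i:b_i=0\}\bigr)+\sum_{i:\,b_i=1}\varphi(\{y_i\}).$$
By (P3), the average of $g(b)$ over $\rho$ is
$$2^{-t}\sum_{b\in\mathbb F_2^t}g(b)+(-1)^{z_j}\,2^{-t}\sum_{b\in\mathbb F_2^t}(-1)^{b_1+\dots+b_t}g(b).$$
In the last sum, the first part of $g$ gives $\Gamma$. The second part gives zero, because each of its terms depends on only one bit. Hence $\Phi_{h_j}=K+(-1)^{z_j}\gamma'n_0$, where $K$ does not depend on $z$ and $\gamma'=2^{-t}\Gamma/(t+|G|)\ne0$.

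Take $L=2^{t+2}(t+|G|)$, so that $m_0=8n_0$. Choose $r$, $R$ and $N$ as in the proof of Theorem 6. Then $r\ge1$ for large $n_*$, (2) holds, and $8^r\le m^{1/(2C)}\le\sqrt d$.

Make $R$ copies of the database. This time, keep the copies in separate groups by appending a copy number to the attributes and to every label. Pad to $n$ rows with a fixed group of its own. Since $R\le n\le2^{d/2}$, we use $d/2+O_{C,\varphi}(\sqrt d)\le d$ attributes in all.

Now $\Phi_{h_j}$ equals a constant independent of $z$ plus $(-1)^{z_j}\gamma'N$. Thresholding at that constant and applying Theorem 2 shows that the error is at least $|\gamma'|N/4$. The claim follows from (2). ∎

### C. Both Privacy Requirements Are Needed

The next two upper bounds hold for arbitrary groupings. Their algorithms are not computationally efficient, and their techniques are not new. Bounds like the first are known for all low-sensitivity queries [19]. We give a short proof using the median method of Roth and Roughgarden [20].

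**Theorem 11.** Let $\epsilon\le1$, $0<\delta\le1/2$ and $n\ge2$. For any $m$ groupings there is an $(\epsilon,\delta)$-differentially private algorithm with error
$$O\!\left(\frac{\sqrt{n(d+\log n)\log(1/\delta)}\;\log(mnd)}\epsilon\right).$$

*Proof.* Round each response to the nearest multiple of $1/n$, and call the result $D'$. This moves $y$ by at most $1/(2\sqrt n)$ in Euclidean norm, so it changes each $\|\Pi y\|^2$ by at most 1.

Let $\mathcal C$ start as the set of all $(2^d(n+1))^n$ rounded databases. Put
$$T=\lfloor\log|\mathcal C|\rfloor+1,\qquad\epsilon_0=\frac{\epsilon}{\sqrt{8T\ln(1/\delta)}},\qquad\tau=\frac4{\epsilon_0}\ln\bigl((2m+1)Tn\bigr).$$
In each of at most $T$ rounds, let $\mu_j$ be a median of $\mathrm{SSA}_{h_j}$ over $\mathcal C$. Run the exponential mechanism with parameter $\epsilon_0$ on the following options.

- *Stop*, with score $\tau$. If it is selected, output $\mu$.
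- A pair $(j,s)$ with $s=\pm1$, with score $s(\mathrm{SSA}_{h_j}(D')-\mu_j)$. If it is selected, delete every $E\in\mathcal C$ with $s(\mathrm{SSA}_{h_j}(E)-\mu_j)\le0$.

Output zeros if $\mathcal C$ becomes empty or the rounds run out. Privacy follows from Theorem 1(b).

With probability at least $1-1/n$, every selection falls short of the maximum score by less than $\tau$. Every selected pair then has positive score, so $D'$ is never deleted. Each deletion removes at least half of $\mathcal C$, so the algorithm stops within $T$ rounds. When it stops, all scores are below $2\tau$. The failure event adds at most $1/4$ to the expected error, so the error is at most $2\tau+2$. ∎

Take $m=n$, $\epsilon=1$ and $\delta=n^{-2}$. The error in Theorem 11 is below $n/\sqrt d$ once $n$ exceeds a constant times $d^2\log^3d$. Together with Theorem 8, this is the superpolynomial separation.

The second bound uses matrix multiplicative weights [21], in the way that Aaronson et al. [22] use it to learn quantum states.

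**Theorem 12.** Suppose the attributes of all rows are fixed and public, so that neighbors differ only in one response. For any $m$ groupings there is an $\epsilon$-private algorithm with error
$$O\Bigl(n^{2/3}\bigl(\ln(n+1)\ln(2m+1)/\epsilon\bigr)^{1/3}\Bigr).$$

*Proof.* Let $\alpha=(\ln(n+1)\ln(2m+1)/(\epsilon n))^{1/3}$. We must achieve error $O(\alpha n)$, so we may assume $\alpha\le1$. The vector $u=(y,\sqrt{n-\|y\|^2})/\sqrt n$ has unit length in $\mathbb R^{n+1}$, and $\mathrm{SSA}_{h_j}=n\,u^\top\Pi_ju$ for public projections $\Pi_j$.

Start from $H=0$, and write $X=e^H/\operatorname{tr}e^H$. While some $A\in\{\pm\Pi_j\}$ satisfies $u^\top Au-\operatorname{tr}(XA)>\alpha$, add $\alpha A/2$ to $H$.

The potential $\ln\operatorname{tr}e^H-u^\top Hu$ is nonnegative and starts at $\ln(n+1)$. We have $e^{\alpha A/2}\preceq(1+\alpha^2/4)I+\alpha A/2$, and the Golden–Thompson inequality gives $\operatorname{tr}e^{H+\alpha A/2}\le\operatorname{tr}(e^He^{\alpha A/2})$. So each step lowers the potential by at least $\alpha^2/2-\alpha^2/4$. There are therefore at most $T=4\ln(n+1)/\alpha^2$ steps.

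At the end, the vector $(n\operatorname{tr}(X\Pi_j))_j$ is within $\alpha n$ of the true answers in every coordinate. It is determined by the sequence of steps, so it lies in a public set of at most $(2m+1)^T$ vectors. Apply Theorem 1(a) to that set, scoring each vector by minus its $\ell_\infty$ distance from the true answers. The error is at most
$$\alpha n+4\bigl(T\ln(2m+1)+1\bigr)/\epsilon=O(\alpha n).\qquad∎$$

## V. Conclusion and Future Work

For polynomially many groupings, adding Laplace noise to each sum of squares and splitting the budget is optimal in the worst case under pure privacy, up to a constant factor. The general savings available for counting queries return if one allows $\delta>0$ or makes group membership public.

Our constant in Theorem 7 is doubly exponentially small in $C$, so the result concerns asymptotic growth and gives no useful numerical bound. The superpolynomial bound also needs a relative error that tends to zero. We do not know whether a fixed relative error can always be achieved with a number of rows polynomial in $d$ and $\log m$. For relative error $1/\sqrt d$, we do not know how far above $d^{\Omega(\log\log d)}$ the true requirement lies. Finally, our groupings use parities of attributes, and it remains open whether the same bounds hold when each test simply crosses a subset of the attributes.
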